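# LOWER BOUNDS ON THE SIZE OF LINEAR PROGRAMS FOR s-REGULAR SINGLE MACHINE SEQUENCING PROBLEMS

Claude

*Autonomous unpublished manuscript*

Dyer and Wolsey relax the single machine problem with release dates by enumerating the first $s$ jobs and applying Smith's rule to the others. The relaxation is a linear program of size $O(n^s+n^2)$, and it is exact for $s$-regular problems. We ask whether a much smaller linear program can replace it. For fixed $s$ and large $n$ we construct an $s$-regular problem for which every exact linear program, with constraints independent of the weights, has at least $n^{2s/3-5}$ inequalities. This holds even if the order of the Smith ratios is known in advance. In particular, for large $s$ the exponent cannot be halved by a meet-in-the-middle construction.

For relaxations that retain the precedence variables and are at least as tight as that of Dyer and Wolsey, the lower bound rises to $\Omega((n/\log n)^s)$. For $s\ge2$ this is best possible apart from the logarithms.

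## 1. Introduction

This paper is concerned with the size of linear programs for minimising the weighted sum of start times on one machine subject to release dates. Dyer and Wolsey [5] gave a hierarchy of relaxations whose $s$th level has a variable for each initial sequence of $s$ jobs. They regarded $O(n^2)$ variables as the practical limit, and looked for more economical representations when $s=1$. There they found that $O(n)$ constraints suffice once the ratios of weight to processing time have been sorted. It is natural to ask how far the higher levels can be compressed. We know of no earlier work on this question. For the polyhedra of single machine problems see Balas [3] and Queyranne [14], and for the strength of the time-indexed relaxations of [5] see Goemans et al. [8].

Lower bounds on the size of formulations go back to Yannakakis [18]. Superpolynomial bounds are known for knapsack polytopes [2, 9, 13] and for makespan scheduling on parallel machines [17]. Closer to our setting are the bounds $n^{\Omega(\sqrt k)}$ for independent sets of fixed cardinality $k$ [7], and $n^{\Omega(d)}$ for matching $d$ rounds of the Sherali–Adams hierarchy on constraint satisfaction problems [4, 11].

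The obvious approach is to let the first $s$ jobs encode a knapsack equation with one item chosen from each of $s$ classes. However, the polytope of such an equation has a formulation of size $O(n^{\lceil s/2\rceil})$. We get past this limit by showing that start times also record the product of each choice with the total length of the chosen jobs.

In Section 2 we recall the hierarchy and prepare a covering argument. In Section 3 we show that the exponent $s$ cannot be lowered if the precedence variables are kept and the relaxation is not to be weakened. Sections 4 and 5 prove the main result, Theorem 5.4, in which the auxiliary variables are arbitrary. For that case we place the exponent between $2s/3-5$ and $s$, but do not determine it. Throughout, $s$ is fixed and $n$ is large.

## 2. The hierarchy and its formulations

There are $n$ jobs, with processing times $p_j>0$, release dates $r_j\ge0$ and weights $w_j>0$. The problem is

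$$
(R)\qquad z(w)=\min\Big\{\sum_j w_jt_j:\ t_j\ge r_j\text{ for all }j,\quad t_j-t_i\ge p_i\text{ or }t_i-t_j\ge p_j\text{ for all }i\ne j\Big\}.
$$

By a *schedule* we mean a sequence of all the jobs, each started as early as possible. It has a vector $t$ of start times and a precedence vector $\delta$, where $\delta_{ij}=1$ if $i$ precedes $j$ and $\delta_{ij}=0$ otherwise. We write $\rho_j=w_j/p_j$, and $a(S)=\sum_{j\in S}a_j$ for any vector $a$.

**Smith's rule** [16]. Suppose that the machine and all the jobs of a set $S$ are available from time $\tau$. Then it is optimal to process $S$ in order of nonincreasing $\rho_j$, at a cost of

$$
\tau\,w(S)+\sum_{\{i,j\}\subseteq S}p_ip_j\min(\rho_i,\rho_j). \tag{1}
$$

If the ratios are distinct, no other order is optimal.

**Definition 2.1** [5]. An instance $(p,r)$ is *$s$-regular* if, after any initial sequence of $s$ jobs, the others can follow in Smith's order without waiting for a release date.

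We only need the following sufficient condition, which does not involve the weights: for some $M$, all $p_j\ge M$ and all $r_j\le sM$.

For a sequence $\sigma$ of $s$ jobs, let $I_j(\sigma)$ be the idle time before job $j$ when $\sigma$ is processed first and the release dates of the other jobs are ignored. Say that $\sigma$ *places $i$ before $j$* if $i\in\sigma$, and $j$ is either later in $\sigma$ or absent from it. Level $s$ of the hierarchy is the polyhedron $Q_s$ given by

$$
\begin{aligned}
&t_j\ge\sum_\sigma I_j(\sigma)y_\sigma+\sum_{i\ne j}p_i\delta_{ij}, &&\text{for all }j, &&\text{(2a)}\\
&\delta_{ij}\ge\sum\{y_\sigma:\ \sigma\text{ places }i\text{ before }j\}, &&\text{for all }i\ne j, &&\text{(2b)}\\
&\delta_{ij}+\delta_{ji}=1, &&\text{for all }i\ne j, &&\text{(2c)}\\
&\sum_\sigma y_\sigma=1,\quad y\ge0. && &&\text{(2d)}
\end{aligned}
$$

For an $s$-regular instance the minimum of $\sum_jw_jt_j$ over $Q_s$ equals $z(w)$ [5, Proposition 2.4 and Theorem 2.8].

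**Definition 2.2.** The *size* of a linear system is its number of inequalities. Equations and free variables are not counted, and arbitrary real coefficients are allowed. A polyhedron *has a formulation of size $m$* if it is an affine image of the solution set of a system of size $m$. A system in $t$ and any further variables *solves* $(R)$ *for* $w$ if the minimum of $\sum_jw_jt_j$ over its solutions is $z(w)$.

**Lemma 2.3.** *Suppose that a system of size $m$ solves $(R)$ for all $w$ in a neighbourhood of $w^*>0$. Then the convex hull $F$ of the start time vectors of the schedules optimal for $w^*$ has a formulation of size $m$.*

**Proof.** Add the equation $\sum_jw_j^*t_j=z(w^*)$ to the system, and let $F'$ be the projection of its solution set on the $t$ variables. The one-sided derivative at $w^*$, in a direction $c$, of the value of the original linear program is $\min\{ct:t\in F'\}$. The corresponding derivative of $z$ is $\min\{ct:t\in F\}$. These agree for every $c$, so $F'=F$. □

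A *sunflower* is a family of sets in which all pairs have the same intersection. Erdős and Rado [6] proved that any family of more than $D!\,L^D$ distinct sets of cardinality $D$ contains a sunflower with $L+1$ members. The next lemma combines this with the covering argument of Yannakakis [18]. The use of sunflowers resembles that in Razborov's work on monotone circuits [15].

**Lemma 2.4.** *Let $K$ have a formulation of size $m$. Let $X\subseteq K$ be a finite, linearly ordered set whose points are labelled by distinct sets of cardinality $D$, and suppose that*

$$|X|>(m+1)\,D!\,L^D .$$

*Then there are a point $x\in X$ and at most $m+1$ subsets of $X$ such that:*

(i) *each subset has $L+1$ points, their labels form a sunflower, and $x$ is the least of them;*

(ii) *every affine function that is nonnegative on $K$ and has a zero in each of the subsets vanishes at $x$.*

**Proof.** Choose a preimage of each point of $X$ in the formulation. For $u=1,\dots,m$ let $X_u$ consist of the points whose preimage has positive slack in inequality $u$, and let $X_0=X$.

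By Farkas' lemma, an affine function $f$ that is nonnegative on $K$ equals, on the formulation, a nonnegative constant plus a nonnegative combination of the slacks. So if $f(x)>0$, then $f$ is positive throughout some $X_u$ containing $x$.

Call a point of $X_u$ *exceptional* for $u$ if it is not the least point of a sunflower of $L+1$ points of $X_u$. The exceptional points contain no such sunflower, so there are at most $D!\,L^D$ of them. Hence some $x\in X$ is exceptional for no $u$. Take one sunflower with least point $x$ from each $X_u$ that contains $x$. □

## 3. Formulations that retain the precedence variables

In this section the jobs are $0,1,\dots,n-1$, all processing times are 1, $r_0=s$, and all other release dates are 0. This instance is $s$-regular.

Let $X$ be the family of $s$-subsets of $\{1,\dots,n-1\}$. We identify $x\in X$ with the schedule that processes $x$ in increasing order, then job 0, and then the remaining jobs in increasing order. This schedule has no idle time.

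For $U\subseteq\{1,\dots,n-1\}$ and $1\le i<j$, put $c_{ij}=0$ if $i,j\in U$ and $c_{ij}=2$ otherwise. Put

$$
c_{0j}=2n-|\{j\}\cap U|-\sum_{1\le i<j}c_{ij}\ge0,\qquad Z=2ns-s(s-1)-1 .
$$

**Proposition 3.1.** *The inequality*

$$
\sum_{0\le i<j}c_{ij}\delta_{ji}+Z\Big(\sum_jt_j-\binom n2\Big)\ge Z \tag{3}
$$

*is valid for $Q_s$, and its slack at $x\in X$ is $(|x\cap U|-1)^2$.*

**Proof.** If $x\in X$ and $u=|x\cap U|$, then

$$
\sum_{j\in x}\ \sum_{i<j,\ i\notin x}c_{ij}=2ns-u-2\binom s2+2\binom u2=Z+(u-1)^2 .
$$

This gives the slack. With (2b) it also shows that on $Q_s$ the first sum in (3) is at least $Z\sum_{\sigma\not\ni0}y_\sigma$.

A sequence $\sigma$ containing job 0 has at least one unit of idle time. So (2a) and (2c) give $\sum_jt_j-\binom n2\ge\sum_{\sigma\ni0}y_\sigma$. Now use (2d). □

**Theorem 3.2.** *For this instance, let $K\subseteq\mathrm{proj}_{t,\delta}(Q_s)$ be a polyhedron containing the vectors $(t,\delta)$ of all schedules. Every formulation of $K$ has size $\Omega((n/\log n)^s)$.*

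**Proof.** Let $L=\lceil2^ss\ln n\rceil$, and suppose that there is a formulation of size $m$ with $(m+1)s!\,L^s<\binom{n-1}s$. Apply Lemma 2.4, each member of $X$ being its own label, and let $x$ be the resulting point. Choose $U$ uniformly among the subsets of $\{1,\dots,n-1\}\setminus x$.

In each sunflower the $L$ sets $x'\setminus x$ with $x'\ne x$ are nonempty and disjoint. Independently of the others, each meets $U$ exactly once with probability at least $2^{-s}$. Since $(m+1)\exp(-2^{-s}L)<1$, there is a $U$ for which every sunflower has a member $x'$ with $|x'\cap U|=1$. The slack of (3) then has a zero in each sunflower but equals 1 at $x$, a contradiction. □

The slacks in Proposition 3.1 form a lopsided disjointness matrix. Lee, Raghavendra and Steurer [11, Section 7] bound the nonnegative rank of such matrices by another method. What is new here is their appearance in $Q_s$.

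The proof uses a separate coefficient for each pair of jobs. A linear program that only has to reproduce $z(w)$ need not imply (3), and a different construction is required.

## 4. A polytope obtained from a code

Fix an integer $k\ge3$ and a prime $q$. Let $\mathbb F$ be the field with $N=q^b$ elements, where $b$ is large, and let $\Gamma=\mathbb F^{\lceil k/3\rceil}$. Vectors $\gamma_1,\dots,\gamma_k\in\Gamma$ define a code

$$
C=\Big\{x\in\mathbb F^k:\ \sum_ix_i\gamma_i=0\Big\},\qquad |C|\ge N^{\lfloor2k/3\rfloor}.
$$

For $v\in\mathbb F^k$ and $S\subseteq\{1,\dots,k\}$, the *restriction* $v_S$ agrees with $v$ on $S$ and is zero elsewhere.

**Lemma 4.1.** *For large $N$ there are nonzero $\gamma_1,\dots,\gamma_k$ such that:*

(i) *no three nonzero codewords have pairwise disjoint supports;*

(ii) *if $v\in C$ has support $J\ne\emptyset$, the nonempty sets $S\subseteq J$ with $v_S\in C$ are either $J$ alone, or $J$ and the two sets of one partition of $J$.*

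**Proof.** Choose the $\gamma_i$ uniformly and independently. Three given linearly independent vectors all lie in $C$ with probability $N^{-3\lceil k/3\rceil}\le N^{-k}$. Up to scalar multiples there are fewer than $N^k/(N-1)$ nonzero vectors $v$, and each has at most $8^k$ triples of restrictions. So with probability at least $1-8^k/(N-1)-k/N$, every $\gamma_i$ is nonzero and no vector has three independent restrictions in $C$.

Statement (i) follows by considering the sum of the three codewords. For (ii), suppose that $v_S\in C$ for a nonempty proper subset $S$ of $J$. Then $v_{J\setminus S}\in C$, and every restriction of $v$ in $C$ is a linear combination of these two. Its coefficients must be 0 or 1. □

Fix such a code and a bijection $\nu:\mathbb F\to\{0,\dots,N-1\}$. An *item* is a pair $(i,z)$ with $1\le i\le k$ and $z\in\mathbb F$, and $i$ is its *class*. We identify $x\in\mathbb F^k$ with the set of items $(i,x_i)$, and let $\chi(x)$ be its incidence vector. Put

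$$
e_{(i,z)}=\nu(z)N^{k-i},\qquad E(x)=\sum_ie_{(i,x_i)} .
$$

Thus $E(x)$ is the integer with digits $\nu(x_1),\dots,\nu(x_k)$ in base $N$. For $X\subseteq C$ define

$$
K(X)=\mathrm{conv}\{(\chi(x),\,E(x)\chi(x)):\ x\in X\}.
$$

We shall show that no formulation of $K(X)$ is much smaller than a list of its vertices. We first need a hashing estimate with a very small probability of failure. The proof is the usual collision count, carried out one coordinate at a time; compare the stepwise analysis of linear hashing in [1].

**Lemma 4.2.** *Let $\psi_1,\dots,\psi_\ell$ be independent random maps from a set of $L$ points to a finite set $V$. Suppose that under each map, any two distinct points collide with probability $1/|V|$. Then for $1\le h\le\ell$, the image of $(\psi_1,\dots,\psi_\ell)$ has at least $|V|^{\ell-h}/3$ elements, except with probability at most $2^\ell(\ell|V|^\ell/L)^h$.*

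**Proof.** Let $\kappa_i$ be the fraction of the $L^2$ ordered pairs of points that collide under all of $\psi_1,\dots,\psi_i$. Then $\kappa_0=1$, and $\kappa_{i-1}/|V|\le\kappa_i\le\kappa_{i-1}$, the first inequality by Cauchy–Schwarz. Given the earlier maps, the nonnegative quantity $\kappa_i-\kappa_{i-1}/|V|$ has expectation at most $1/L$.

Call step $i$ *bad* if $\kappa_i>(1+1/\ell)\kappa_{i-1}/|V|$. As $\kappa_{i-1}\ge|V|^{1-i}$, Markov's inequality bounds the conditional probability of this by $\ell|V|^\ell/L$. So the probability of $h$ or more bad steps is at most the stated quantity.

With fewer bad steps, $\kappa_\ell\le(1+1/\ell)^\ell|V|^{h-\ell}\le3|V|^{h-\ell}$. The image has at least $1/\kappa_\ell$ elements. □

**Theorem 4.3.** *Fix $k$, $q$ and $\eta>0$, and let $b$ be sufficiently large. If $X\subseteq C$ and $K(X)$ has a formulation of size $m$, then $m+1\ge|X|N^{-\eta}$.*

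**Proof.** Suppose not. Put $D=q^k$, $\theta=\eta/(2D)$ and $L=\lceil N^\theta\rceil$, so that $D!(2L)^D\le N^\eta$. Order $X$ by $E$, and label $x\in X$ by the set

$$
\Big\{\Big(\alpha,\ \sum_i\alpha_ix_i\gamma_i\Big):\ \alpha\in\mathbb F_q^k\Big\}.
$$

The labels are distinct because the $\gamma_i$ are nonzero. Lemma 2.4 gives a point $x$ and at most $N^k$ sunflowers. Each consists of $x$ and $2L$ larger points, which we call its *petals*.

We shall construct an affine function that is nonnegative on $K(X)$, equals 1 at $x$, and vanishes at a petal of every sunflower. This contradicts Lemma 2.4(ii).

*Step 1: types.* Consider one sunflower. For each $\alpha$, the map $x'\mapsto\sum_i\alpha_ix'_i\gamma_i$ is either constant or injective on it. Hence there is a subspace $A\subseteq\mathbb F_q^k$ such that, for the difference $v$ of any two distinct members,

$$
A=\Big\{\alpha:\ \sum_i\alpha_iv_i\gamma_i=0\Big\}. \tag{4}
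$$

All these differences have the same support $J$, namely the set of indices whose unit vector is not in $A$. A set $S\subseteq J$ has its incidence vector in $A$ if and only if $v_S\in C$. We call the minimal nonempty such sets the *parts*. By Lemma 4.1(ii), either $J$ is the only part, or there are two parts and they partition $J$. Each part is the support of a codeword.

Put $d_i(z)=e_{(i,z)}-e_{(i,x_i)}$. The *displacement* of a vector $x'$ on a set $S$ is $\sum_{i\in S}d_i(x'_i)$. If $S\ne\emptyset$ and $x'_i\ne x_i$ throughout $S$, the displacement is a nonzero integer with the sign of its first term.

Since $x$ is least, every petal has positive displacement on the part containing $\min J$. Keep $L$ petals whose displacements on the other part, if there is one, have a common sign. Assign a *role* to each part as follows.

- A single part has role (a).
- Two parts with positive displacements both have role (b).
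- Otherwise the positive part has role (a) and the negative part has role (c).

The *type* of the sunflower consists of $A$ and these roles. The number of types is bounded in terms of $k$ and $q$.

*Step 2: patterns.* Let $\ell=\lceil\sqrt{\ln N}\,\rceil$. Choose $\mathbb F_q$-linear maps $\phi_1,\dots,\phi_\ell:\Gamma\to\mathbb F_q$ uniformly and independently, and put $\Phi=(\phi_1,\dots,\phi_\ell)$. The *fingerprint* of a petal $x'$ is

$$\big(\Phi((x'_i-x_i)\gamma_i)\big)_{i=1}^k .$$

If $v$ satisfies (4), the linear map $\phi\mapsto(\phi(v_i\gamma_i))_i$ has image $A^\perp$. So the fingerprints of a sunflower lie in $(A^\perp)^\ell$, and under each of $\phi_1,\dots,\phi_\ell$ two of its petals collide with probability $1/|A^\perp|$.

Apply Lemma 4.2 with $h=\lceil(k+1)/\theta\rceil$. As $2^\ell$ and $\ell D^\ell$ are $N^{o(1)}$, the probability of failure is at most $N^{-k-1+o(1)}$. We can therefore fix $\Phi$ so that, for every sunflower, the fingerprints of the retained petals fill at least a fraction $\lambda=D^{-h}/3$ of $(A^\perp)^\ell$.

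For each type that occurs, draw $\lceil(k+1)\lambda^{-1}\ln N\rceil$ elements of $(A^\perp)^\ell$, all draws being uniform and independent. We call these *patterns*. A pattern $g$ has entries $g_1,\dots,g_k\in\mathbb F_q^\ell$. It inherits from its type a subspace $A(g)$, a support $J(g)$, parts and roles. We claim that with probability $1-o(1)$ both of the following hold.

(P1) Every sunflower has a retained petal whose fingerprint is a pattern of the sunflower's type.

(P2) Suppose that vectors $\alpha^g\in\{0,\pm1\}^k$, one for each pattern, have at most $k$ nonzero entries in total and satisfy $\sum_g\sum_i\alpha^g_ig_i=0$. Then $\alpha^g\in A(g)$ for all $g$.

A given sunflower violates (P1) with probability at most $N^{-k-1}$. For (P2), there are $O(\log N)$ patterns, and so $O((\log N)^k)$ choices of the $\alpha^g$. If some $\alpha^g\notin A(g)$, the sum is uniform on $\mathbb F_q^\ell$ and vanishes with probability $q^{-\ell}$. As $(\log N)^kq^{-\ell}\to0$, the claim follows. Fix patterns satisfying (P1) and (P2).

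*Step 3: the function.* An item $(i,z)$ with $z\ne x_i$ is *attached* to the pattern $g$ if

- $i\in J(g)$ and $\Phi((z-x_i)\gamma_i)=g_i$, and
- when $i$ is the first index of its part, $d_i(z)$ is positive for roles (a) and (b) and negative for role (c).

By (P2), applied to $g_i-g'_i=0$, an item is attached to at most one pattern. For an attached item, let $\varepsilon_i=1$ if $i$ is the first index of its part and $\varepsilon_i=0$ otherwise. According to the role of that part, set

$$
(c_i(z),\omega_i(z))=
\begin{cases}
(-\varepsilon_i-d_i(z),\ \varepsilon_i), & \text{role (a)},\\
(-\varepsilon_i/2,\ 0), & \text{role (b)},\\
(-d_i(z),\ 0), & \text{role (c)}.
\end{cases}
$$

Set $c_i(x_i)=\omega_i(x_i)=0$. For every other item set $\omega_i(z)=0$ and take $c_i(z)$ very large. Define

$$
f(x')=1+\sum_ic_i(x'_i)+\big(E(x')-E(x)\big)\sum_i\omega_i(x'_i).
$$

This is an affine function of $(\chi(x'),E(x')\chi(x'))$, and $f(x)=1$.

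*Step 4: its values.* Let $x'\in C$ with $x'\ne x$. If some item of $x'\setminus x$ is unattached, then $f(x')>0$. Otherwise let $S_g$ be the set of classes whose item in $x'\setminus x$ is attached to $g$. Applying $\Phi$ to $\sum_i(x'_i-x_i)\gamma_i=0$ gives

$$\sum_g\sum_{i\in S_g}g_i=0 .$$

By (P2), each $S_g$ is a union of parts of $g$. So the support of $x'-x$ is a disjoint union of parts, possibly from different patterns. Each of them is the support of a nonzero codeword, so by Lemma 4.1(i) there are at most two.

The displacement of $x'$ on a part is at least 1 for roles (a) and (b), and at most $-1$ for role (c). Table 1 lists all the cases, with $d$ and $d'$ denoting the displacements in the order shown.

Table 1

| Roles | $f(x')$ | Roles | $f(x')$ | Roles | $f(x')$ |
|---|---|---|---|---|---|
| a | $0$ | a, a | $d+d'-1$ | b, b | $0$ |
| b | $1/2$ | a, b | $d'-1/2$ | b, c | $1/2-d'$ |
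| c | $1-d$ | a, c | $0$ | c, c | $1-d-d'$ |

Thus $f\ge0$ on $K(X)$. For the petal $x'$ supplied by (P1), all items of $x'\setminus x$ are attached to one pattern, and the roles are (a), or (b, b), or (a, c). Hence $f$ has a zero in every sunflower, which is the required contradiction. □

## 5. Formulations with arbitrary auxiliary variables

We now obtain $K(X)$, for a large set $X$, as an affine image of the optimal face of an $s$-regular problem. Fix $s\ge7$ and $\eta>0$, put $k=s-1$, and choose a prime $q$ with $q^\eta\ge k^k$. Given $n$, let $N$ be the largest power of $q$ with $2kN+1\le n$. Give item $(i,z)$ the number $j=(i-1)N+\nu(z)+1$.

**Lemma 5.1.** *There is a set $X\subseteq C$ with*

$$|X|\ge k^{-5}N^{\lfloor2k/3\rfloor-3-\eta}$$

*on which $\sum_{j\in x}j^2$ has a constant value $W$. Moreover, for each large integer $H$ there are positive integers $a_j$ and $B$ such that:*

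(i) *a set $S$ of $k$ items satisfies $a(S)=B$ if and only if $S\in X$;*

(ii) *every set $S$ of fewer than $k$ items satisfies $a(S)<B$;*

(iii) *$a_j/H\to j+k^2N$ as $H\to\infty$.*

**Proof.** Associate with item $j=(i,z)$ a nonnegative integer vector made up of

- the $i$th unit vector of length $k$,
- the $b\lceil k/3\rceil$ coordinates of $z\gamma_i$ over $\mathbb F_q$, read as integers between 0 and $q-1$,
- the numbers $j$ and $j^2$.

When these vectors are summed over a codeword, each coordinate of the second kind is one of $0,q,\dots,(k-1)q$. So the sum takes at most $k^{bk}\cdot k^2N\cdot k^3N^2\le k^5N^{3+\eta}$ values on $C$. Let $X$ consist of the codewords with the most frequent sum. Any set of items with this sum has one item in each class and is a codeword, so it belongs to $X$.

Let $\beta_j$ be the integer whose digits are the entries of the vector of $j$, in a base so large that adding $k$ such integers produces no carry. For $H>k\max_j\beta_j$ put

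$$a_j=H(j+k^2N)+\beta_j,$$

and let $B$ be the common value of $a(x)$ for $x\in X$. Reduction modulo $H$ gives (i). If $|S|<k$, then $a(S)<H(k^3N-kN+1)\le Hk^3N<B$. Statement (iii) is immediate. □

The instance has four kinds of job, shown with a weight vector $w^*$ in Table 2. Here

$$
R=kM+N^kB+N^k-1,\qquad M\ge N^k(B+1),
$$

so that $R<sM$. Job 0 acts as a deadline, as in the classical hardness proofs [12]. The markers allow us to read from the start times which items precede it.

Table 2

| Job | Processing time | Release date | Weight $w^*$ |
|---|---|---|---|
| item $j$, of class $i$ | $M+N^ka_j+e_j$ | $(i-1)M$ | $j^2$ |
| job 0 | $M$ | $R$ | $w_0$ |
| marker $j'$, for $1\le j\le kN$ | $\pi_j$ | 0 | $\mu_j\pi_j$ |
| $n-2kN-1$ padding jobs | $sM$ | 0 | small |

Let $\rho_j=j^2/p_j$ be the ratio of item $j$. We shall arrange that $\pi_j\ge sM$ for all $j$, which makes the instance $s$-regular, and that

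$$
0<\mu_1<\rho_1<\mu_2<\rho_2<\cdots<\mu_{kN}<\rho_{kN}. \tag{5}
$$

The padding jobs receive distinct positive ratios below $\mu_1$.

For $x\in X$, let $t^x$ be the schedule that processes the items of $x$ in increasing order, then job 0, and then all other jobs in order of decreasing ratio. The items of $x$ run from time 0 without a gap and finish at

$$T(x)=kM+N^kB+E(x)\le R .$$

So job 0 starts at $R$.

**Proposition 5.2.** *The parameters can be chosen so that $\pi_j\ge sM$ for all $j$, (5) holds, all ratios are distinct, and the schedules optimal for $w^*$ are exactly the $t^x$ with $x\in X$.*

**Proof.** Consider the system

$$\sum_{u=1}^{kN}\xi_u\min(u^2,j^2)=j+k^2N,\qquad j=1,\dots,kN .$$

Subtracting consecutive equations turns it into $\sum_u\xi_u=1+k^2N$ and $\sum_{u\ge j}\xi_u=1/(2j-1)$ for $j\ge2$. It is therefore nonsingular, and its solution is strictly positive.

Choose $H$ large, then $M$ large, and then rational $\mu_j$ just below $\rho_j$. Then $M\rho_j$ and $M\mu_j$ are arbitrarily close to $j^2$, and $Ma_j/(Hp_j)$ is arbitrarily close to $j+k^2N$. So (5) holds, and by continuity the system

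$$
\sum_u\xi_u\min(\mu_u,\rho_j)=a_j/p_j,\qquad j=1,\dots,kN, \tag{6}
$$

is nonsingular with a strictly positive solution. Fix $H$, $M$, $\mu$ and the padding jobs.

For an item $j$ put

$$
G_j=j^2(R+M)+\sum_{v}p_jp_v\min(\rho_j,\rho_v),
$$

where $v$ runs over all jobs other than $j$ and 0. The markers contribute $p_j\sum_u\pi_u\min(\mu_u,\rho_j)$, and all the other terms are now fixed. For a large integer $\Lambda$, define $\pi$ by the equations

$$
G_j=\Lambda a_j+(W-j^2)p_j,\qquad j=1,\dots,kN. \tag{7}
$$

Their solution is $\Lambda$ times the solution of (6), plus a fixed vector. So all $\pi_j\ge sM$ when $\Lambda$ is large.

Now take a schedule with $t_0=R$, and let $S$ be the set of jobs before job 0. As $R<sM$, the set $S$ consists of at most $k$ items. If $|S|=k$, then $kM+N^ka(S)\le R$, and so $a(S)\le B$. By Lemma 5.1 we have $a(S)\le B$ in all cases, with equality exactly when $S\in X$.

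All jobs are released by time $R$, so the unique best order after job 0 is Smith's. Let $Z_0$ be the resulting cost when $S=\emptyset$. For general $S$, removing $S$ from (1) gives the cost

$$
Z_0-\sum_{j\in S}G_j+\sum_{j\in S}j^2\Big(t_j+\sum_{u\in S,\,u>j}p_u\Big).
$$

The inner sum restores the pairs within $S$, which have been subtracted twice. By (7) the cost equals

$$
Z_0-\Lambda a(S)+\sum_{j\in S}\Big[j^2\Big(t_j+\sum_{u\in S,\,u\ge j}p_u\Big)-Wp_j\Big]. \tag{8}
$$

The last sum is bounded independently of $\Lambda$. So for large $\Lambda$, every best schedule with $t_0=R$ has $S=x$ for some $x\in X$.

The order of $x$ is then forced. If the item of class $i$ were in a position before the $i$th, job 0 could not start before $(i-1)M+(k-i+2)M=sM>R$. Hence every class $i$ is in position $i$, and the schedule is $t^x$.

For $t^x$, each inner parenthesis in (8) equals $T(x)$, so the last sum is $WT(x)-WT(x)=0$. All the schedules $t^x$ therefore have the same cost $Z_0-\Lambda B$.

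Finally choose $w_0$ so large that job 0 has the largest ratio and none of the finitely many schedules with $t_0>R$ is optimal. □

The items before job 0 are processed in the reverse of Smith's order. This is what produces the products $E(x)\chi(x)$.

**Proposition 5.3.** *$K(X)$ is an affine image of $\mathrm{conv}\{t^x:x\in X\}$.*

**Proof.** Write $\chi=\chi(x)$, and let $\tau_j=R+M+\sum_{u>j}(p_u+\pi_u)$, where $u$ runs over items. By (5), marker $j'$ starts at

$$
t^x_{j'}=\tau_j+p_j-\sum_{u\ge j}p_u\chi_u .
$$

This triangular system expresses $\chi$ as an affine function of $t^x$.

Item $j$ starts at $\tau_j-\sum_{u>j}p_u\chi_u$ if $\chi_j=0$, and at $\sum_{u<j}p_u\chi_u$ if $\chi_j=1$. In both cases

$$
t^x_j-\tau_j+\sum_{u>j}p_u\chi_u=\chi_j\,\big(T(x)-p_j-\tau_j\big).
$$

As $T(x)-E(x)$ is constant, $E(x)\chi_j$ is also an affine function of $t^x$. □

Hence we obtain the main result.

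**Theorem 5.4.** *Fix $s\ge7$ and $0<\varepsilon<1$. For all sufficiently large $n$ there are integer processing times and release dates for $n$ jobs, $s$-regular for all weights, with the following property. Every linear system that solves $(R)$ for all $w$ with $w_1/p_1>\cdots>w_n/p_n>0$ has size at least*

$$
n^{\lfloor2(s-1)/3\rfloor-3-\varepsilon}.
$$

*In particular, with $\varepsilon=2/3$, the size is at least $n^{2s/3-5}$.*

**Proof.** Use the instance above with $\eta=\varepsilon/3$. Scale time to make the data integral, and renumber the jobs by decreasing ratio under $w^*$. The ratios are distinct, so a system as in the statement solves $(R)$ in a neighbourhood of $w^*$. Let its size be $m$.

By Lemma 2.3 and Propositions 5.2 and 5.3, $K(X)$ has a formulation of size $m$. Theorem 4.3 and Lemma 5.1 give

$$m+1\ge k^{-5}N^{\lfloor2k/3\rfloor-3-2\eta}.$$

As $k=s-1$ and $N>(n-1)/(2kq)$, the bound follows for large $n$. The last assertion uses $\lfloor2(s-1)/3\rfloor\ge(2s-4)/3$. □

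Since level $s$ is exact on this instance, the same bound applies to any linear program that reproduces the level $s$ lower bound for these weights.

**Observation.** The products are essential. By Lemma 5.1(i), $\mathrm{conv}\{\chi(x):x\in X\}$ is a projection of the path polytope of a layered network, whose $i$th layer consists of the sums of the $a_j$ over the first $i$ items of members of $X$. Counting from either end, as in the meet-in-the-middle method of Horowitz and Sahni [10], at most $N^{\min(i,\,k-i+1)}$ arcs enter layer $i$. So this polytope has a formulation of size $O(N^{\lceil k/2\rceil})$. For $s\ge30$ the exponent in Theorem 5.4 exceeds $\lceil s/2\rceil$.

## 6. Concluding remarks

The compression found in [5] for the first level does not extend to the whole hierarchy. From $s=10$ onwards, formulations of size $O(n^2)$ do not exist in general, whatever variables are used and even when the Smith order is given. If the precedence variables are retained with no loss of strength, this is so from $s=3$. For arbitrary variables and $3\le s\le9$ we do not know whether size $O(n^2)$ is possible.

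The main question left open is the exact exponent in Theorem 5.4. The fraction $2/3$ comes from excluding three codewords with disjoint supports. Our inequality needs this, since three parts with role (b) would give $f=-1/2$. Also, the instance of Section 5 has very large processing times and the bound concerns exact solution. It says nothing about formulations that only approximate $z(w)$.
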